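# Amplification of Random Exploration by Discounted Q-Learning: A Phase Transition for Random Local Search on OneMax+ZeroMax

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Random Local Search in which ε-greedy Q-learning chooses between the target objective OneMax and the obstructive objective ZeroMax, starting from $N$ zero bits and a zero table. Its running time is known to be at least that of an ideal agent, which errs only when it explores. We ask how much the learning rule adds to this cost. Let $\alpha$ be the learning rate, let $\gamma\le 1-1/N$ be the discount factor, and put $\tau=(1-\gamma)(1-\alpha\gamma)$. If $\alpha$ is bounded away from zero and $\varepsilon/\tau$ is below a small constant, the logarithm of the expected running time is $(1+O(\varepsilon/\tau))\varepsilon N/2+O(\log N)$, which is nearly ideal. If $\varepsilon/\tau$ is above a large constant, it is $\Omega(N\min\{\varepsilon/(1-\alpha),\sqrt\varepsilon\})$. Thus, for suitable $\alpha$ and $\gamma$, the rate $\varepsilon=1/N$ costs $\exp(\Omega(\sqrt N))$ expected iterations, while the ideal agent needs $O(N\log N)$. We also show that for all constant $\alpha,\gamma,\varepsilon\in(0,1)$ Q-learning is exponentially slower than the ideal agent, whereas for $\gamma=1$ it loses at most a factor $O(N\log N)$.**

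## I. Introduction

This paper compares a learning agent with the idealization that has been used to analyze it. We first recall the setting and the known results, and then state our question and its answer. The remaining sections contain the proofs and a discussion.

### A. EA+RL Method and the Ideal Agent

In the EA+RL method [2], a reinforcement learning agent decides in each iteration which objective an evolutionary algorithm should use. The agent is rewarded for progress in the target objective. The OneMax+ZeroMax benchmark tests whether it learns to avoid a harmful objective.

Buzdalov and Buzdalova [1] considered Random Local Search (RLS) with ε-greedy Q-learning on this benchmark. They replaced the learner by an *ideal agent*, whose greedy choice is always OneMax. They proved that this agent needs exponential time for constant ε, and that no strategy selecting ZeroMax with probability at least $\varepsilon/2$ in every iteration is faster. The learning rate and the discount factor do not appear in their bound.

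### B. Related Work

The other runtime analyses of EA+RL known to us concern greedy agents. With $\varepsilon=0$, RLS solves the benchmark in $\Theta(N\log N)$ iterations [3]. Later work treats the (1+1) EA [4] and the Jump function [5], [6]. A typical tool is that, under greedy selection, a row of the table has at most one positive entry [6, Lemma 4]. Exploration destroys this property.

Hyper-heuristics that mix acceptance rules with a fixed probability [8] resemble the ideal agent. The learning hyper-heuristic of [7] uses additive weights and does not copy estimates between states.

Q-learning with ε-greedy exploration is known to be slow when the reward is hidden behind a long sequence of correct actions [9]. It can also fail on infinite state spaces because of its behavior in unvisited states [10]. In our setting the reward is immediate and always has the right sign, and the slowdown arises in states that have been visited many times.

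### C. Motivation and Comparison with Previous Papers

The optimality theorem of [1] invites a converse question: *how far from ideal is the agent that actually learns?* One might expect it to become ideal after a few visits to each state. We show that exploration also corrupts what the agent has learned, and that the damage undergoes a phase transition at

$$\varepsilon\asymp\tau=(1-\gamma)(1-\alpha\gamma).$$

Assume $1-\gamma\ge1/N$ and that $\alpha$ is bounded away from zero. Below the transition, the exponent of the running time is nearly the ideal value $\varepsilon N/2$ (Theorem 8). Above it, the exponent is at least of order $N\min\{\varepsilon/(1-\alpha),\sqrt\varepsilon\}$ (Theorem 4). Theorems 2 and 3 treat the undiscounted agent and constant parameters.

Two techniques are borrowed. Counting edge crossings level by level is classical for one-dimensional random walks [11], [12]. Summing the changes of all table entries along a trajectory goes back to the analysis of Q-learning in deterministic domains [13].

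## II. Benchmark Problem and Algorithm

### A. RLS + Q-learning Algorithm

The target objective $f_1$ counts the ones in a string of length $N$, and the obstructive objective $f_0$ counts the zeros. The state of the agent, which we call the *level*, is the value of $f_1$. Unless stated otherwise, $\alpha,\gamma,\varepsilon\in(0,1)$, and they may depend on $N$. We use the algorithm of [1], with ties broken uniformly.

**Algorithm 1.** Start with the all-zero string $X$ and $Q\equiv0$. While $s=f_1(X)<N$:

1. With probability ε select $f\in\{f_0,f_1\}$ uniformly. Otherwise select an $f$ maximizing $Q(s,f)$.
2. Flip a uniformly random bit of $X$. Undo the flip if it decreases $f$. Let $s'$ be the new level.
3. Set $Q(s,f)\leftarrow(1-\alpha)Q(s,f)+\alpha\,(s'-s+\gamma\max_{f'}Q(s',f'))$.

Let $T$ be the expected number of iterations. It is finite, since from any configuration the next $N$ iterations reach the optimum with probability at least $(\varepsilon/2N)^N$.

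### B. Notation and Basic Properties

Put
$$\delta=\varepsilon/2,\quad \beta=1-\alpha,\quad \eta=1-\gamma,\quad \kappa=1-\alpha\gamma,\quad \tau=\eta\kappa .$$
Then $\max\{\beta,\eta\}\le\kappa\le\beta+\eta$. Write $u_s=Q(s,f_1)$, $d_s=Q(s,f_0)$ and $V_s=\max\{u_s,d_s\}$. Let $p_s=(N-s)/N$ and $q_s=s/N$.

We equip each level $s$ with an independent list of i.i.d. *instructions*, which its iterations execute in order. An instruction has three independent parts:

- a mode, which is *greedy*, *forced $f_0$* or *forced $f_1$*, with probabilities $1-\varepsilon$, $\delta$, $\delta$;
- the value of the flipped bit, which is zero with probability $p_s$;
- a coin for ties.

There are four kinds of iterations at level $s$.

| Step | Objective, bit | Update |
|---|---|---|
| up | $f_1$, zero | $u_s\leftarrow\beta u_s+\alpha(1+\gamma V_{s+1})$ |
| idle | $f_1$, one | $u_s\leftarrow\beta u_s+\alpha\gamma V_s$ |
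| down | $f_0$, one | $d_s\leftarrow\beta d_s+\alpha(-1+\gamma V_{s-1})$ |
| idle | $f_0$, zero | $d_s\leftarrow\beta d_s+\alpha\gamma V_s$ |

Up-steps and down-steps are called *moves*.

**Lemma 1.** *At all times $u_s\ge0$, $d_s\ge-\kappa$ and $V_s\le\min\{N-s,1/\eta\}$. Whenever the current level exceeds $s$, we have $u_s\ge\alpha$. An idle step at level $s$ with $V_s=v$ leaves the updated entry at most $(1-\alpha\eta)v$, leaves $V_s$ in $[(1-\alpha\eta)v,\,v]$, and multiplies $u_s$ by at least $\gamma$.*

*Proof:* Use induction over the updates and the identity $\beta+\alpha\gamma=1-\alpha\eta$. If the current level exceeds $s$, the last step at level $s$ was an up-step, so $u_s\ge\alpha$. Hence the target of every down-step is at least $-1+\gamma\alpha=-\kappa$. The other claims are read off the table. ∎

Let $D_s$ be the number of down-steps from level $s$, with $D_N=0$, and let $n_s=\mathbb E D_s$. There are exactly $D_{s+1}+1$ up-steps from $s$. A *mistake* is a greedy selection of $f_0$. Let $t_s$ and $M_s$ be the expected numbers of iterations and of mistakes at level $s$.

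The flipped bit is independent of the selected objective, so
$$n_s=q_s(\delta t_s+M_s),\qquad n_{s+1}+1=p_s\big((1-\delta)t_s-M_s\big).$$
With $\lambda_s=\delta q_s/((1-\delta)p_s)$, this gives
$$t_s=\frac{(n_{s+1}+1)/p_s+M_s}{1-\delta},\qquad n_s=\lambda_s(n_{s+1}+1)+\frac{q_sM_s}{1-\delta}.\tag{1}$$

We use the Chernoff bounds for a binomial variable $Z$ in the following form: $\Pr[Z\ge3x]\le e^{-x}$ if $x\ge\mathbb EZ$, and $\Pr[Z\le x/2]\le e^{-x/8}$ if $x\le\mathbb EZ$.

## III. Analysis of the Learning Agent

### A. The Ideal Agent and the Undiscounted Agent

**Theorem 2.** *Algorithm 1 and the ideal agent satisfy $T\ge(1-\delta)^{-N}$. The ideal agent, and also Algorithm 1 with $\gamma=1$, satisfy $T=O(N\log N)\,(1-\delta)^{-N}$.*

*Proof:* Put $\nu_k=n_{N-k}+1$ and
$$P_k=\prod_{j=1}^k\lambda_{N-j}=\binom{N-1}{k}\Big(\frac\delta{1-\delta}\Big)^k,\qquad \sum_{k=0}^{N-1}P_k=(1-\delta)^{1-N}.$$
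By (1), $\nu_k\ge P_k$ and $t_{N-k-1}\ge\nu_k/(1-\delta)$. Summing gives the lower bound.

Suppose that all $M_s\le1$. Then $\nu_k\le\lambda_{N-k}\nu_{k-1}+3$. Since $\lambda_{N-j}$ decreases in $j$, we get $\nu_k\le3\sum_lP_l$, and (1) gives the upper bound. This covers the ideal agent, for which $M_s=0$.

Now let $\gamma=1$. Add $s$ to both entries of each row $s$, and put $U_s=s+u_s$. An update moves a shifted entry a fraction $\alpha<1$ of the way to the larger shifted entry of the new level. By induction, $U_0<\dots<U_N$ and $d_s\le u_s$. Moreover, $d_s<u_s$ holds forever after the first move from $s$.

Before that move both entries are zero, so each iteration at $s$ is a move with probability $1/2$. Hence $M_s\le1$. ∎

The ideal part is a standard birth–death computation. It corrects the base $1+1/(1-\delta)$ stated in [1, Theorem 1], whose proof supports that base only with an exponent of about $\delta N/2$. The qualitative conclusion of [1] is unaffected.

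### B. The Case of Constant Parameters

**Theorem 3.** *For all constants $\alpha,\gamma,\varepsilon\in(0,1)$, we have $T\ge e^{\Omega(N)}(1-\delta)^{-N}$.*

*Proof:* Let $\delta/2\le p_s\le\delta$. After an arrival at $s$ from above, $u_s\ge\alpha$. Suppose the next $j$ instructions of level $s$ are forced $f_0$ with a zero bit. Then $d_s\ge-\beta^j+(1-\beta^j)\alpha\gamma\ge\alpha\gamma/2$ for a suitable constant $j$.

Suppose also that the following $j'+1$ instructions are greedy with a one bit, where $(1-\alpha\eta)^{j'}/\eta<\alpha\gamma/2$. Each greedy selection of $f_1$ multiplies $u_s$ by $1-\alpha\eta$, so one of these instructions produces a mistake.

This pattern has probability bounded below by a positive constant and contains no up-step. Therefore $M_s\ge c\,n_{s+1}$ for a constant $c\in(0,1)$. By (1), $\nu_k\ge(\lambda_{N-k}+c/2)\nu_{k-1}$ for $\delta N/2\le k\le\delta N$. In this range $\lambda_{N-k}\le4$, so $\nu_{\lfloor\delta N\rfloor}\ge e^{\Omega(N)}P_{\lfloor\delta N\rfloor}$. Finally, $P_{\lfloor\delta N\rfloor}$ is the largest of the $P_k$, and so it is at least $(1-\delta)^{1-N}/N$. ∎

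### C. A Lower Bound Above the Transition

**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $N$ is large enough, $1-\gamma\ge1/N$ and $\varepsilon\ge C\tau$, then*
$$T\ge\exp\big(cN\min\{\varepsilon/(1-\alpha),\sqrt\varepsilon\}\big).$$
*If also $\varepsilon\ge200\ln N/N$, the number of iterations is at least this bound with probability $1-o(1)$.*

The scheme of the proof is as follows. The entries $d_s$ and $u_{s-1}$ are updated from each other, and the rewards $-1$ and $+1$ cancel. A high value that exploration copies into this pair can therefore be removed only by discounting, which takes many steps. Lemmas 5 and 6 express this as inequalities valid for every run. Lemma 7 deduces that $D_s$ doubles from one level to the next.

Fix a level $1\le s<N$, and put $k=N-s$ and $D=D_s$. The *$i$-th return* is the first up-step from $s-1$ after the $i$-th down-step from $s$. The $0$-th return is the first arrival at $s$. Let $g_i$ be the positive part of $\ln(2+u_s)-\ln(2+d_s)$ at the $i$-th return. Let $I$ be the number of idle $f_1$ steps at level $s-1$ plus the number of idle $f_0$ steps at level $s$.

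**Lemma 5.** *If $\alpha,\gamma\ge1/2$, then*
$$\sum_{i=1}^Dg_i\le3\ln(k+2)+4\min\{\kappa D,\ \eta(D+\beta I)\}.$$

*Proof:* Let $x_i=\ln(1+u_{s-1})$ and $y_i=\ln(2+d_s)$, both taken just after the $i$-th return. They lie in $[0,\ln(k+2)]$. Between returns $i-1$ and $i$, let there be $j_i$ idle $f_0$ steps at $s$ and $j_i'$ idle $f_1$ steps at $s-1$.

An idle step multiplies $2+d_s$, or $1+u_{s-1}$, by at least $\gamma$. Row $s$ does not change between the $i$-th down-step and the $i$-th return, and $2+V_s=e^{y_i+g_i}$ during that time. The updates for these two moves give
$$e^{y_i}\ge\beta\gamma^{j_i}e^{y_{i-1}}+\alpha\gamma e^{x_{i-1}},\qquad e^{x_i}\ge\beta\gamma^{j'_i}e^{x_{i-1}}+\alpha\gamma e^{y_i+g_i}.\tag{2}$$

Dropping the terms with $\beta$ yields $g_i\le x_i-x_{i-1}-2\ln(\alpha\gamma)\le x_i-x_{i-1}+4\kappa$. Summing proves the first bound.

For the second bound, put $\ell=-\ln\gamma\le2\eta$. Concavity of the logarithm in (2) gives
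$$y_i\ge\beta(y_{i-1}-\ell j_i)+\alpha(x_{i-1}-\ell),\qquad x_i\ge\beta(x_{i-1}-\ell j_i')+\alpha(y_i+g_i-\ell).$$
Adding these inequalities, we obtain
$$\alpha g_i\le(x_i-x_{i-1})+\beta(y_i-y_{i-1})+\ell\big(2\alpha+\beta(j_i+j'_i)\big).$$
Sum over $i$ and divide by $\alpha\ge1/2$. ∎

**Definition 1.** *An **$L$-trap** at level $s$ is a sequence of $2L$ consecutive instructions of this level that starts at an arrival from above and flips only one bits. One of its first $L$ instructions is forced $f_0$, and all the others are greedy.*

A trap contains no up-step. Hence it is executed completely, and distinct traps are disjoint.

**Lemma 6.** *If $\alpha,\gamma\ge1/2$, $L\le1/(4\eta)$, and there are $h$ $L$-traps at level $s$, then*
$$hL\le\frac{54\ln(k+2)}\eta+74\min\Big\{\frac{\kappa D}\eta,\ D+\beta I\Big\}.$$

*Proof:* Throughout a trap, $u_s\ge\alpha\gamma^{2L}\ge1/4$. From its forced step onwards, the trap has at least $L$ steps. They split into groups, each consisting of a down-step followed by greedy idle $f_1$ steps.

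Each of these idle steps requires $u_s\ge d_s$, leaves $d_s$ unchanged, and lowers $\ln(2+u_s)$ by at least $\alpha\eta u_s/(2+u_s)\ge\eta/18$. So the group of the $i$-th down-step has at most $2+18g_i/\eta$ steps. Thus $hL\le2D+18\sum_i g_i/\eta$, and Lemma 5 applies. ∎

From now on assume the hypotheses of Theorem 4, and put
$$c_0=2^{-34},\qquad\rho=\frac{c_0\delta}{\beta+\sqrt\delta}.$$
Then $\rho\le c_0$ and $\rho(\rho+\beta)\le c_0\delta$. Also $\rho=\Theta(\min\{\varepsilon/\beta,\sqrt\varepsilon\})$. Since $\delta\ge(C/2)\,\eta\max\{\beta,\eta\}$, we can fix $C\ge2$ so large that $\rho\ge\eta$.

**Lemma 7.** *Let $2\le k\le\rho N$, $s=N-k$, and let $m$ be a positive integer. Conditionally on the lists of all levels above $s$, the event $\{D_{s+1}\ge m,\ D_s<2m\}$ has probability at most*

1. *$e^{-m/3}$, if $k\le\delta N/16$;*
2. *$3e^{-\kappa m/3}$, if $k>\delta N/16$ and $\kappa m\ge k\ln(k+2)$.*

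*Proof:* Write $p=p_s$.

1) In the list of level $s$, keep only the instructions with a zero bit and those that are forced $f_0$ with a one bit. Each is of the first kind with probability $p/(p+\delta q_s)\le1/9$. On the event in question, at least $m$ of the first kind and fewer than $2m$ of the second kind are executed. So at least $m$ of the first $3m$ are of the first kind. The Chernoff bound gives the claim.

2) Here $\rho>\delta/16$, so $\beta<16c_0$. Also $\eta\le c_0$, and Lemma 6 is applicable. Put $r=\max\{p,\eta,\varepsilon\}$ and $L=\lfloor1/(4r)\rfloor\ge1/(8r)$. Since $\varepsilon<32p$, we have
$$r\le32\max\{p,\eta\}\le32\rho,\qquad r(r+\beta)\le2^{10}c_0\delta .$$
Given the past, an arrival from above starts an $L$-trap with probability
$$\pi=L\delta(1-\varepsilon)^{2L-1}q_s^{2L}\ge\frac\delta{32r}\ge2^{19}(r+\beta).$$
The outcome is decided no later than the next up-step from $s$. These trials are therefore independent, and we add dummy trials if there are fewer than $m$. As $r+\beta\ge\kappa$, the first $m$ trials yield at least $\pi m/2$ traps, except with probability $e^{-\pi m/8}\le e^{-\kappa m}$.

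Each selection of $f_1$ at $s-1$, and each selection of $f_0$ at $s$, is a move with conditional probability at least $p$. If $D_s<2m$, there are at most $2m$ moves of either kind. Applying the Chernoff bound to the first $\lceil4m/p\rceil$ selections of each kind gives
$$\Pr[D_s<2m,\ I>8m/p]\le2e^{-m/2}.$$

Suppose the event of the lemma occurs and neither exception does. Put $w=m(r+\beta)/r$. Then $hL\ge\pi mL/2\ge2^{15}w$. On the other hand,
$$\min\{\kappa D/\eta,\ D+\beta I\}\le8m\Big(1+\frac\beta{\max\{p,\eta\}}\Big)\le256w .$$
Since $\eta\ge1/N$, we have $r\le32k\eta$. Hence $w\ge\kappa m/r\ge\ln(k+2)/(32\eta)$. Lemma 6 now gives $hL\le(54\cdot32+74\cdot256)w<2^{15}w$, a contradiction. ∎

*Proof of Theorem 4:* Every run has at least $N$ iterations, so we may assume $\rho N>200\ln N$. It remains to start the doubling.

*Case $\varepsilon\ge200\ln N/N$.* Put $m_1=\lfloor\sqrt{\delta N}\rfloor$. With probability at least $1-2m_1/(\delta N)=1-o(1)$, the list of level $N-1$ has $m_1$ forced down-steps before its first zero bit. Then $D_{N-1}\ge m_1$.

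Apply Lemma 7 for $k=2,\dots,\lfloor\rho N\rfloor$ with $m=2^{k-2}m_1$. When $k>\delta N/16\ge6.25\ln N$, we have $\kappa m\ge N^3$, so the condition of part 2 holds. The failure probabilities sum to $o(1)$. Thus, with probability $1-o(1)$, the run has at least $2^{\rho N-2}$ iterations.

*Case $\varepsilon<200\ln N/N$.* Now $\rho>\delta$, so $\alpha,\gamma\ge1/2$. Put $L=\lfloor1/(4\eta)\rfloor$ and $J=7000$. Let $\mathcal E$ be the following event.

- The first $J$ instructions of level $N-1$ are forced $f_0$ with a one bit.
- The list of level $N-2$ begins with $J$ copies of this pattern: forced $f_1$ with a zero bit, forced $f_0$ with a one bit, and $2L-1$ greedy instructions with a one bit.

Since $\delta\ge\eta^2\ge N^{-2}$, $2L\le N/2$ and $\varepsilon N<200\ln N$, we have $\Pr[\mathcal E]\ge N^{-O(1)}$.

On $\mathcal E$ there are at least $J$ $L$-traps at level $N-2$. Lemma 6 gives $J/8\le75+74\kappa D_{N-2}$, so $D_{N-2}\ge m_2:=\lceil10/\kappa\rceil$.

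Condition on $\mathcal E$ and apply Lemma 7 for $k=3,\dots,\lfloor\rho N\rfloor$ with $m=2^{k-3}m_2$. We have $\kappa m\ge10\cdot2^{k-3}\ge k\ln(k+2)$, and the failure probabilities sum to less than $1/2$. Hence $T\ge N^{-O(1)}2^{\rho N}$. Together with $T\ge N$, this gives $\ln T=\Omega(\rho N)$. ∎

### D. An Upper Bound Below the Transition

**Theorem 8.** *For every $\alpha_0>0$ there are $c,C>0$ such that, if $\alpha\ge\alpha_0$, $1-\gamma\ge1/N$ and $\varepsilon\le c\tau$, then*
$$T\le CN^4\exp\big((1+C\varepsilon/\tau)\,\varepsilon N/2\big).$$

The proof controls the values $V_s$ that the agent encounters. Lemmas 9 and 10 relate them on neighboring levels, which suffices near the optimum. Lemma 11 treats all lower levels at once.

In this subsection, $C,C_1,C_2,\dots$ denote constants that depend only on $\alpha_0$. Put $\xi=\delta/\tau$ and assume $\xi\le\zeta^2$. Here $\zeta>0$ is small in terms of those constants, which do not depend on it.

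Let $S_s$ be the expected sum of $V_s$ over all iterations at level $s$, taken before the update. Let $A_s$ be the expected sum of $V_s$ over all arrivals at $s$.

**Lemma 9.** $\ \alpha n_{s+1}/(\eta+p_s)\le S_s\le4A_s/(\alpha\eta)$.

*Proof:* After an arrival from above, the next $j$ selections of $f_1$ at level $s$ are all idle with probability $q_s^j$. In that case the following selection of $f_1$ sees $V_s\ge\alpha\gamma^j$. Summing over $j\ge0$ gives the lower bound, as $1-\gamma q_s\le\eta+p_s$.

For the upper bound, consider consecutive idle steps that start with $V_s=v$ and include two greedy steps. By Lemma 1, every entry updated by them ends up at most $(1-\alpha\eta)v$. If $V_s$ still exceeded this value, each of the two greedy steps would have selected an entry not yet updated. Then both entries would have been updated, a contradiction.

Hence the sum of $V_s$ over the greedy iterations of one stay at level $s$ is at most $2/(\alpha\eta)$ times its value on arrival. The expected sum over all greedy iterations is $(1-\varepsilon)S_s\ge S_s/2$. ∎

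Fix $1\le s<N$ and use the returns of Section III-C. For $1\le i\le D=D_s$, define:

- $a_i$, the value of $V_s$ at the $i$-th return, with $a_0=a_{-1}=0$;
- $b_i$, the value of $V_{s-1}$ at the $i$-th down-step from $s$;
- $z_i$, the value of $V_{s-1}$ just before the $(i-1)$-th return;
- $w_i$, the sum of $V_s$ over the idle $f_0$ steps at $s$ between returns $i-1$ and $i$;
- $e_i=z_i+w_i$, plus the value of $V_s$ just before the $i$-th down-step if that step is forced.

Put $e_0=0$, $W_s=\sum_ie_i$ and $W_N=0$. An up-step from $s-1$, an idle $f_0$ step at $s$, and a forced down-step from $s$ have conditional probabilities at most $p_{s-1}$, $p_s$ and $\delta$. Therefore
$$\mathbb EW_s\le p_{s-1}S_{s-1}+(p_s+\delta)S_s.\tag{3}$$
The update at the $(i-1)$-th return gives
$$\alpha+\alpha\gamma a_{i-1}\le b_i\le z_i+\alpha+\alpha\gamma a_{i-1}.\tag{4}$$

**Lemma 10.** *Let $\mu=\alpha\kappa$. Then*
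$$a_D\le W_s,\qquad\sum_ia_i\le2W_s/\mu,\qquad\sum_ib_i\le D+3W_s/\mu .$$
*If $p_s\le1/2$, then also $M_s\le1+2p_sn_s+3\,\mathbb EW_s/\mu$.*

*Proof:* Let $d^{(i)}$ be the value of $d_s$ after the $i$-th down-step, with $d^{(0)}=0$. Just before that step,
$$d_s\le(d^{(i-1)})^++w_i\le a_{i-1}+w_i .$$
Using (4) and $\beta+\alpha^2\gamma^2\le1-\mu$, we get
$$d^{(i)}\le(1-\mu)a_{i-1}-\mu+e_i.\tag{5}$$
At that step, $u_s\le d_s$ if the step is greedy, and $u_s\le e_i$ if it is forced. Hence
$$a_i\le\max\{d^{(i)},\ (d^{(i-1)})^++e_i\}.$$
In particular $a_i\le a_{i-1}+e_i$, which proves the first claim.

The function $\varphi(a)=((1-\mu)a-\mu)^+$ is nondecreasing and 1-Lipschitz, and $(d^{(i)})^+\le\varphi(a_{i-1})+e_i$. So both terms of the maximum are at most $\varphi(a_{i-2})+e_{i-1}+e_i$. Summing over $i$ gives
$$\sum_i\min\{a_i,\ \mu(1+a_i)\}=\sum_i\big(a_i-\varphi(a_i)\big)\le2W_s.\tag{6}$$
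This proves the second claim, and the third follows from (4).

If $d^{(i)}\ge0$, then (5) gives $\min\{a_{i-1},\mu\}+e_i\ge\mu$. By (6), this happens for at most $3W_s/\mu$ indices $i$.

A mistake requires $d_s\ge0$. So the preceding selection of $f_0$ at level $s$ either does not exist, or was idle, or was a down-step with $d^{(i)}\ge0$. The expected number of idle selections of $f_0$ is $p_sn_s/q_s\le2p_sn_s$. ∎

We cut the levels at $s^*=N-\max\{0,\lfloor\zeta\tau N\rfloor-1\}$. Then $p_s\ge\zeta\tau/2$ for $s<s^*$. Put $R_s=\eta S_s$ and $X_N=0$. For $s^*\le s<N$, put
$$\sigma_s=p_{s-1}/\tau\le\zeta,\qquad\theta_s=\xi+\sigma_s\le2\zeta,\qquad X_s=n_s+\theta_sR_s .$$
For these levels, (3) implies
$$\mathbb EW_s/\kappa\le\sigma_sR_{s-1}+\theta_sR_s.\tag{7}$$

**Lemma 11.** $\ \sum_{s<s^*}R_s\le C(X_{s^*}+N)$.

*Proof:* Write $\mathcal S=\sum_{s<s^*}S_s$. The symbols $D,W,a_i,b_i$ refer to level $s^*$, and sums over $t$ run over the iterations at levels below $s^*$. Let $v_t$ be the value $V$ of the current level at the start of iteration $t$. Let $G_t$ be $v_t$ minus the selected entry, and let $r_t$ be the reward.

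The change of the updated entry, divided by $\alpha$, is at most
$$r_t+v_{t+1}-v_t+G_t-\begin{cases}\eta v_{t+1}&\text{for a move,}\\ \beta\eta v_t&\text{for an idle step.}\end{cases}$$
For a move this is an equality. For an idle step it follows from $v_{t+1}\ge(1-\alpha\eta)v_t$.

We sum over $t$. By Lemma 1, the changes divided by $\alpha$ add up to at least $s^*(1-\kappa/\alpha)$. The rewards add up to $s^*+D$. The differences $v_{t+1}-v_t$ telescope to $\sum_i(a_i-b_i)$. Hence
$$\eta\sum_{\rm moves}v_{t+1}+\beta\eta\sum_{\rm idle}v_t\le\frac{\kappa N}\alpha+\sum_i(1+a_i-b_i)+\sum_tG_t.\tag{8}$$
By (4) and Lemma 10,
$$\sum_i(1+a_i-b_i)\le\beta D+\kappa\sum_ia_i+a_D\le\kappa D+3W/\alpha .$$
Lemma 10 also gives $\eta\sum_ib_i\le\kappa D+3W/\alpha$.

Add $\eta\sum_ib_i$ to both sides of (8). The left side becomes at least $\eta A+\beta\eta\sum_{\rm idle}v_t$, where $A$ is the sum of the arrival values at all levels below $s^*$. Since $V_s$ does not increase during a stay, $\sum_{\rm moves}v_t\le A$. The left side is thus at least $\eta A/2+\beta\eta\sum_tv_t/2$. By Lemma 9 and $\kappa\le\beta+\eta$, its expectation is at least $\tau\mathcal S/C$.

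It remains to bound $G_t$, which vanishes in greedy iterations. In a forced iteration $G_t\le v_t$, unless $f_0$ is selected while $d_s<0$. In that case $G_t\le v_t+\kappa$. An iteration with $d_s<0$ selects $f_1$ with probability $1-\delta\ge1/2$, and the expected number of selections of $f_1$ at level $s$ is $(n_{s+1}+1)/p_s$. Therefore
$$\mathbb E\sum_tG_t\le\varepsilon\mathcal S+2\kappa\delta\sum_{s<s^*}\frac{n_{s+1}+1}{p_s}\le C\zeta\tau\mathcal S+4\zeta\kappa N .$$
The last step uses the lower bound of Lemma 9, together with $\delta/p_s\le2\zeta$ and $\delta=\xi\tau\le\zeta^2\eta$.

For small $\zeta$ we conclude that $\eta\mathcal S\le C(N+n_{s^*}+\mathbb EW/\kappa)$. If $s^*=N$, we are done. Otherwise apply (7) and absorb the term $\sigma_{s^*}R_{s^*-1}\le\zeta\eta\mathcal S$ into the left side. ∎

*Proof of Theorem 8:* Let $s^*\le s<N$. Lemma 10, applied at levels $s$ and $s+1$, gives
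$$A_s\le n_{s+1}+(2\,\mathbb EW_s+3\,\mathbb EW_{s+1})/\mu .$$
Apply Lemma 9 and (7), and absorb the terms containing $R_s$. This yields
$$R_s\le C_1(X_{s+1}+\sigma_sR_{s-1}).\tag{9}$$
Now combine (1), the bound on $M_s$ in Lemma 10, (7) and (9). Since $p_s\le\sigma_s$ and $\lambda_s\le N$,
$$X_s\le(\lambda_s+C_2\theta_s)X_{s+1}+4\sigma_sX_s+C_2\sigma_sR_{s-1}+3N.\tag{10}$$

Let $K\ge2C_1$ be at least the constant of Lemma 11. We prove by upward induction on $s$ that $R_{s-1}\le K(X_s+N)$. Lemma 11 gives the base $s=s^*$.

Assume the claim for $s$, and put $C_3=4+C_2K$. For $C_3\zeta\le1/2$, inequality (10) gives
$$X_s\le\Gamma_sX_{s+1}+8N,\qquad\Gamma_s=\frac{\lambda_s+C_2\theta_s}{1-C_3\sigma_s}.\tag{11}$$
Since $p_{s-1}\le2p_s$, we have $\sigma_s\lambda_s\le4\xi$. So (11) implies $\sigma_s(X_s+N)\le C\zeta(X_{s+1}+N)$. Substituting into (9),
$$R_s\le C_1X_{s+1}+C_1KC\zeta(X_{s+1}+N)\le K(X_{s+1}+N)$$
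for small $\zeta$. This completes the induction, and (11) holds for all $s^*\le s<N$.

If $p_s\ge4\delta$, then $\lambda_s\le1/2$ and $\Gamma_s\le1$. Otherwise $\sigma_s\le8\xi$ and $\theta_s\le36\xi\delta/p_s$, so $\Gamma_s\le(1+C\xi)\delta/p_s$. Put $\Lambda=(1+C\xi)\delta N$. In both cases $\Gamma_{N-k}\le\max\{1,\Lambda/k\}$, and $\prod_{k\ge1}\max\{1,\Lambda/k\}\le e^\Lambda$. Therefore $X_s\le8N^2e^\Lambda$ for all $s\ge s^*$.

Lemma 11 and $\eta\ge1/N$ now give $\sum_{s<s^*}S_s\le CN^3e^\Lambda$. With Lemma 9, we obtain $\sum_sn_s\le CN^3e^\Lambda$.

For $s\ge1$, we have $t_s=(n_{s+1}+1)/p_s+n_s/q_s\le N(n_{s+1}+n_s+1)$. At level $0$, the first up-step takes two iterations in expectation, and afterwards $V_0\ge\alpha$ always holds. So $t_0\le2+S_0/\alpha$. Summing over $s$ gives $T\le CN^4e^\Lambda$. ∎

## IV. Discussion

### A. The Size of the Jump

Let $\alpha\ge\alpha_0$ and $1-\gamma\ge1/N$. For $\varepsilon$ a small multiple of $\tau$, Theorem 8 gives $\ln T=O(\tau N+\log N)$. For $\varepsilon$ a large multiple of $\tau$, Theorem 4 gives $\ln T=\Omega((1-\gamma)N)$. When $\tau N\ge\log N$, a constant-factor change in ε thus multiplies the exponent by at least order $1/(1-\alpha\gamma)$.

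The transition also occurs at exploration rates for which the ideal agent needs only polynomial time.

- Take $\varepsilon=1/N$ and $\alpha=\gamma=1-a/\sqrt N$. The ideal agent needs $O(N\log N)$ iterations. Q-learning needs $O(N^4)$ if the constant $a$ is large, and $\exp(\Omega(\sqrt N))$ if it is small.
- Take $\varepsilon=200\ln N/N$ and $\alpha=\gamma=1-1/N$. The ideal agent is polynomial. Q-learning needs $\exp(\Omega(\sqrt{N\log N}))$ iterations with probability $1-o(1)$, so the slowdown is not caused by rare runs.

### B. What if γ Tends to One?

Fix $\alpha$ and ε. For every constant $\gamma<1$ close enough to one, the lower limit of $(\ln T)/N$ is at least $c\min\{\varepsilon/(1-\alpha),\sqrt\varepsilon\}$. At $\gamma=1$, the limit is $-\ln(1-\delta)\le\varepsilon$. For small ε and $1-\alpha$, the exponent is therefore discontinuous at $\gamma=1$, and the ratio can be arbitrarily large. A discount factor close to one is no substitute for undiscounted learning on this problem.

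We do not prove a matching upper bound above the transition, so the order of $\ln T$ there remains open. The transition is located only up to constant factors. These constants are far from optimized, and the theorems make no prediction for practical problem sizes.

## V. Conclusion

For RLS with ε-greedy Q-learning on OneMax+ZeroMax, started from the zero string and the zero table, we have shown the following.

- With constant $\alpha,\gamma,\varepsilon\in(0,1)$, the learner is exponentially slower than the ideal agent. With $\gamma=1$, it is slower by a factor of at most $O(N\log N)$.
- If $1-\gamma\ge1/N$, $\alpha\ge\alpha_0$ and $\varepsilon\le c\tau$, then $\ln T=(1+O(\varepsilon/\tau))\varepsilon N/2+O(\log N)$.
- If $1-\gamma\ge1/N$ and $\varepsilon\ge C\tau$, then $\ln T=\Omega(N\min\{\varepsilon/(1-\alpha),\sqrt\varepsilon\})$.

The exploration rate therefore cannot be tuned independently of the learning rate and the discount factor.
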